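# The cost of learning a box-based multi-category classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-box classifier labels a point of $[0,1]^n$ with the category of the closest of $B$ axis-parallel boxes. Anthony and Ratsaby showed that a number of examples nearly linear in $nB$ suffices to learn such classifiers with Manhattan margin $\gamma$, if computation is free. We ask what happens when it is not. Put $\theta=\gamma/n$. One can come within $\epsilon$ of the least margin error in time $(B/\epsilon)^{O(1/\theta^2)}$, and we prove that this exponent is optimal. The lower bound is unconditional for statistical query algorithms, and holds for all algorithms under a standard hypothesis on noisy linear equations. For the $d_p$ metric the optimal exponent has order $\theta^{-\max\{2,p\}}$, and for the supremum metric it is infinite. When the margin error is zero, a kernel method reduces the exponent to $O(1/\theta)$, and we show that every kernel needs $\theta^{-1+o(1)}$. With or without margin error, statistical query learning has polynomial cost exactly when $\gamma$ is at least a constant fraction of $n$.

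*Keywords:* Multi-category classification, box clustering, margin, statistical queries, kernel methods.

## 1. Learning box-based multi-category classifiers

Describing each category by a few boxes is the basis of the logical analysis of data [7] and of box clustering. Felici *et al.* [14] extended such a description to the whole domain by giving each point the category of its nearest box, and they searched for good boxes with an agglomerative heuristic. Anthony and Ratsaby [2] proved that a classifier of this kind generalizes well if it has few boxes and classifies most of the sample definitively, that is, with a margin. Their theorems apply once such a classifier has been found. They do not say whether an efficient algorithm can attain the accuracy they promise.

In this paper we study that question. The margin enters the bounds of [2] only through a logarithm, but it turns out to govern the *degree* of the polynomial running time. The choice of metric, which matters little to the sample bounds, changes that degree too.

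A *box* is a set $\mathbf I(u,v)=\{x:u_i\le x_i\le v_i,\ 1\le i\le n\}$ in $X=[0,1]^n$. Single points are boxes. Let $\mathcal S=(S_1,\dots,S_C)$ consist of pairwise disjoint unions of boxes, one for each category. The classifier $h_{\mathcal S}$ assigns to $x$ the index of the nearest $S_k$. We write $H_B$ for the set of such classifiers with at most $B$ boxes in all.

We measure distance relative to the diameter of $X$:
$$D(x,x')=\Big(\frac1n\sum_{i=1}^n|x_i-x_i'|^p\Big)^{1/p},$$
with the supremum metric for $p=\infty$. The distance to an empty set is infinite. Unless we say otherwise, $p=1$, so that margin $\gamma$ in the sense of [2] is relative margin $\theta=\gamma/n$.

For fixed $\theta$ and large $B$, the cost of learning has the form $B^\kappa$. Our bounds on $\kappa$ are as follows. The terms are defined in Section 2.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Margin error allowed, metric $d_p$ | $O(\theta^{-\max\{2,p\}})$ | $\Omega(\theta^{-\max\{2,p\}})$ |
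| No margin error, kernel methods | $O(\theta^{-1})$ | $\theta^{-1+o(1)}$ |
| No margin error, statistical queries | $O(\theta^{-1})$ | $\theta^{-1/2+o(1)}$ |

The algorithms use familiar tools, and the lower bounds are the main work. None of the lower bounds requires the learner to output a box-based classifier.

The closest earlier work concerns intersections of $t$ half-spaces with Euclidean margin $\rho$. Without margin error, the algorithm of Arriaga and Vempala [3] is exponential in $t$, and that of Klivans and Servedio [21] takes time $((\log t)/\rho)^{O(\rho^{-1/2}\log t)}$. Goel and Klivans [15] and Gottlieb *et al.* [16] obtained polynomial time for fixed $\rho$. Patel and Vempala [23] give a dimension-dependent bound. With arbitrary label noise, and a related notion of margin, Chandrasekaran *et al.* [9] obtained time quasi-polynomial in $t$. For a single noisy half-space, the exponent is about $1/\rho$ [24].

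On the other side, the hardness results of [12, 16] with exponent about $1/\rho^2$ restrict the form of the hypothesis. Those of [11, 26] do not, but they use margins that vanish as the instance grows. We know of no earlier determination of the exponent of $B$, or of $t$, at a fixed margin. Section 2.7 gives the consequences of our proofs for half-spaces.

## 2. Bounds on the cost of learning

### 2.1. Definitive classification of all points

**Definition 2.1.** *The classifier $h_{\mathcal S}$ achieves relative margin $\theta$ on $(x,y)$ if $D(x,S_l)>D(x,S_y)+\theta$ for all $l\ne y$. For a probability measure $P$ on $X\times[C]$, let $\mathrm{opt}_P(B,\theta)$ be the infimum, over $H_B$, of the probability that this margin is not achieved. We call $P$* definitive *if some member of $H_B$ achieves the margin with probability $1$.*

*A $(B,\theta,\epsilon)$-learner is a randomized algorithm which, for every $P$, outputs some function $h:X\to[C]$ with*
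$$\mathbb E\,\mathrm{er}_P(h)\le \mathrm{opt}_P(B,\theta)+\epsilon,\qquad\text{where } \mathrm{er}_P(h)=P(h(x)\neq y).$$

This is the guarantee that the bounds of [2] give to an algorithm that minimizes the margin error on its sample. Repetition and validation turn it into a guarantee with high probability.

A *statistical query* (SQ) algorithm [20] does not see examples. It names functions $\phi:X\times[C]\to[-1,1]$, adaptively, and receives each mean $P\phi$ up to an adversarial error. It has *cost* $Q$ if it makes at most $Q$ queries and tolerates errors of $1/Q$. Its computation is unrestricted. In statements about SQ algorithms, and in all lower bounds, there are two categories, labeled $\pm1$ or $0,1$ as convenient.

We begin with definitive measures.

**Theorem 2.2.** *Let $r=\lceil(2/\theta)\ln 2B\rceil$ and $L=8^{r+1}B^2=(2B)^{O(1/\theta)}$. There is an algorithm which, for every definitive $P$ and any number of categories, attains expected error at most $\epsilon$ from $m=\lceil L/\epsilon\rceil$ examples, using $O(nmL)$ operations.*

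The algorithm maps $X$ into the unit ball of a Hilbert space in which the categories are linearly separated with margin $(2B)^{-O(1/\theta)}$. No other map does much better.

**Theorem 2.3.** *Let $\eta\in(0,1)$, let $\theta$ be sufficiently small, and let $B$ be sufficiently large in terms of $\theta$. There is $n=O_\theta(\log B)$ with the following property. For every map $\Phi$ of $X$ into the unit ball of a Hilbert space, there is $h_{\mathcal S}\in H_B$ such that every unit vector $W$ satisfies*
$$\inf\, y\langle W,\Phi(x)\rangle\le B^{-(1/\theta)^{1-\eta}}.$$
*The infimum is over the $(x,y)$ on which $h_{\mathcal S}$ achieves relative margin $\theta$.*

The exponent must also grow for SQ algorithms that are not based on a kernel.

**Theorem 2.4.** *There are absolute constants $c,A,\theta_0>0$ such that the following holds whenever $\theta\le\theta_0$, $B\ge\theta^{-A}$ and $n\ge\theta^{-1/2}\log_2B$. An SQ algorithm with expected error at most $1/4$ on every definitive $P$ has cost at least*
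$$B^{\,c/(\sqrt\theta\,\ln(1/\theta))}.$$

### 2.2. Proof of Theorem 2.2

We use the random cuts familiar from hashing [19], and we replace a maximum by a sum of high powers, as in [18].

A *cut* $(i,t)$ has the two sides $x_i\le t$ and $x_i>t$. Let $\omega$ be a sequence of $r$ independent cuts, with $i$ uniform in $[n]$ and $t$ uniform in $[0,2]$. We work with square-integrable functions of $(\omega,c)$, where $c\in\{0,1\}^r$ chooses a side of each cut and carries counting measure.

Let $\Phi(x)$ be the indicator that every chosen side contains $x$. For a box $I$, let $W_I$ be the indicator that every chosen side meets $I$. One cut separates $x$ from $I$ with probability $D(x,I)/2$, so
$$\langle\Phi(x),\Phi(x')\rangle=\big(1-\tfrac12D(x,x')\big)^r,\qquad \langle W_I,\Phi(x)\rangle=\big(1-\tfrac12D(x,I)\big)^r.$$
Also $\|W_I\|^2\le2^r$. Let $W_k$ be the sum of the $W_I$ over the boxes of category $k$. Then $\sum_k\|W_k\|^2\le B^22^r$.

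Suppose that the margin is achieved on $(x,y)$, and put $s=1-D(x,S_y)/2\in[1/2,1]$. Then $\langle W_y,\Phi(x)\rangle\ge s^r$. For $l\neq y$,
$$\langle W_l,\Phi(x)\rangle\le Bs^r(1-\theta/2)^r\le s^r/2.$$
Hence
$$\langle W_y-W_l,\Phi(x)\rangle\ge2^{-r-1}.\tag{1}$$

Now run the multi-category perceptron. It starts with vectors $w_k=0$ and predicts an $l$ that maximizes $\langle w_l,\Phi(x)\rangle$. On a mistake, it adds $\Phi(x)$ to $w_y$ and subtracts it from $w_l$. Each mistake increases $\sum_k\langle W_k,w_k\rangle$ by at least $2^{-r-1}$, and $\sum_k\|w_k\|^2$ by at most $2$. After $j$ mistakes, therefore, $j2^{-r-1}\le B2^{r/2}\sqrt{2j}$, which gives $j\le L$.

So the hypothesis held just before a uniformly chosen one of the $m$ rounds has expected error at most $L/m$. A prediction needs at most $L$ inner products, and each takes $O(n)$ operations. □

For two categories the exponent $O(1/\theta)$ is also attained by an SQ algorithm. By (1), the quantity $\sum_{\text{cells}}|P(y\mathbb I_{\text{cell}})|$, summed over the cells cut out by $\omega$, has mean at least $2^{-r-1}/B$. Trying random $\omega$ is thus a weak SQ learner of cost $(2B)^{O(1/\theta)}$. Reweighting preserves definitiveness, and SQ boosting [4] has overhead polynomial in $1/\epsilon$ and in the reciprocal of the advantage.

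### 2.3. Proof of Theorem 2.3

We construct nearest-point classifiers whose labels are orthogonal to all polynomials of low degree. The central step divides the margin by about $K$ and multiplies the degree by almost $K$. Its growth argument is in the spirit of Beigel [5]. Iterating such a step to approach an optimal exponent is the strategy that Bun and Thaler [8] used for a different problem.

In this subsection, $x\cdot w$ denotes the *average* of the products $x_iw_i$. We use Chebyshev's bound: a polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^\nu$ for real $|t|\ge1$.

**Lemma 2.5.** *Let $K\ge64$, $\ell\ge1$ and $\lambda=\ell/(120\ln K)$. Let $g\neq0$ be a real polynomial of degree at most $\lambda K$ that is divisible by $t^\ell$. Then some real $t$ with $16\le|t|\le K$ satisfies*
$$|g(t)|\ge e^{\lambda|t|}\max_{[1,2]}|g|.$$

**Proof:** Scale $g$ so that the maximum of $|g(t)|e^{-\lambda|t|}$ on $[-K,K]$ is $1$. Chebyshev's bound gives $\ln|g(t)|\le\lambda K\ln(2e|t|/K)$ for $|t|>K$.

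Let $z$ be non-real with $|z|\le32$. Then $\ln|g(z)|$ is at most the Poisson integral of $\ln|g|$ over the real line. The Poisson kernel $|\mathrm{Im}\,z|/(\pi|t-z|^2)$ has total mass $1$, and it is at most $41/t^2$ for $|t|>64$. So
$$\ln|g(z)|\le64\lambda+82\lambda\left(\int_{64}^K\frac{dt}t+K\int_K^\infty\frac{\ln(2et/K)}{t^2}\,dt\right)\le82\lambda\ln K,$$
since the second term in the bracket equals $2+\ln2$.

Apply the maximum principle to $g(z)/z^\ell$ on $|z|\le32$. For $|t|\le16$ this gives
$$|g(t)|\le2^{-\ell}e^{82\ell/120}<1.$$
The weighted maximum is therefore attained at some $|t|>16$. There $|g(t)|=e^{\lambda|t|}$, whereas $|g|<1$ on $[1,2]$. □

Fix an integer $K\ge64$ and put $\rho=1/(2K)$.

**Definition 2.6.** *A $(\beta,b,\ell)$-configuration consists of at most $b$ prototypes $w$ in some cube $[-1,1]^m$, labeled $\pm1$ with both labels occurring, and a finitely supported probability measure $\mu$ on $[-1,1]^m\times\{\pm1\}$, such that:*

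1. *for $(x,y)$ in the support, the largest $x\cdot w$ with label $y$ exceeds the largest with label $-y$ by at least $\beta$;*
2. *$|x\cdot w|\le\rho$ for all such $x$ and all prototypes $w$;*
3. *$\mathbb E_\mu[y f(x)]=0$ for every polynomial $f$ of degree less than $\ell$.*

**Lemma 2.7.** *If there is a $(\beta,b,\ell)$-configuration in dimension $m$, then there is a*
$$\left(\frac{\beta}{18K},\ 2^Kb,\ \left\lceil\frac{K\ell}{240\ln^2K}\right\rceil\right)\text{-configuration}$$
*in dimension $O_K(m)$.*

**Proof:** *The points.* Call $a\in\mathbb R^K$ *admissible with index $j\in[K]$* if
$$|a_k|\ge16\ \ (k<j),\qquad\sum_{k<j}|a_k|\le K,\qquad a_k\in[1,2]\ \ (k\ge j).$$
Then $|a_k|\le K$ and $\sum_k|a_k|\le3K$. Take such an $a$ and any $(x_1,y_1),\dots,(x_K,y_K)$ in the support of $\mu$. Put $z_k=a_kx_k$, and give the point $(a,z)$ the label $y_j$.

*The prototypes.* There is one new prototype for each $k\in[K]$, each choice of signs $\sigma_1,\dots,\sigma_{k-1}$, and each old prototype $w$. It has the label of $w$, and its *score* at $(a,z)$ is
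$$z_k\cdot w+\sum_{l<k}(2\rho\sigma_la_l-10\rho).$$
There are at most $2^Kb$ new prototypes, and all scores are at most $17K\rho$ in absolute value.

With the best signs, the sum equals $L_k=\sum_{l<k}(2\rho|a_l|-10\rho)$. At a point of index $j$, the best score with $k=j$ and label $y_j$ is at least $L_j-2\rho$. We compare it with the others, noting that $\beta\le2\rho$ by properties 1 and 2.

- If $k<j$, then $L_j-L_k\ge2\rho|a_k|-10\rho$. The score is at most $L_k+\rho|a_k|\le L_j-6\rho$.
- If $k>j$, then $L_k\le L_j-6\rho$. The score is at most $L_j-4\rho$.
- If $k=j$ and the label is $-y_j$, the score is below the best by at least $a_j\beta$.

Thus the label $y_j$ wins by at least $\beta$.

*The coordinates.* We use two groups of coordinates, repeated so that the groups have equal size. The first is indexed by $(\tau,i)\in\{\pm1\}^K\times[m]$. There the point has the entry $\sum_l\tau_lz_{l,i}/(3K)$, and the prototype has the entry $\tau_kw_i/3$.

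The second group has two coordinates for each $l\in[K]$. The point has entries $a_l/K$ and $1$. The prototype has entries $2\sigma_l/9$ and $-20\rho/9$ if $l<k$, and zeros otherwise.

All entries lie in $[-1,1]$, and the average product is exactly the score divided by $18K$. This gives properties 1 and 2.

*The degree.* The coordinates are affine in $(a,z)$. Put $\lambda=\ell/(120\ln K)$. Suppose that a polynomial $f(a,z)$ of degree
$$\nu<\frac{K\ell}{240\ln^2K}=\frac{\lambda K}{2\ln K}$$
has strictly the sign of the label at every point. For any $a\in\mathbb R^K$ define
$$F(a)=\mathbb E\,|f(a,a_1x_1,\dots,a_Kx_K)|,$$
where the $(x_k,y_k)$ are independent with law $\mu$. Let $a^0$ maximize $F$ on $[1,2]^K$. Then $F(a^0)>0$.

Starting from $a^0$, we change the coordinates in order. Suppose the current $a$ is admissible with index $j$. Let $g(t)$ be the value of
$$\mathbb E[y_jf(a,a_1x_1,\dots,a_Kx_K)]$$
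when $a_j$ is replaced by $t$. This is a polynomial of degree at most $\nu$, and $g(a_j)=F(a)$ by the sign condition. By property 3, monomials of degree less than $\ell$ in $z_j$ contribute nothing. So $t^\ell$ divides $g$.

Lemma 2.5 now provides a new value $t$ of $a_j$, with $16\le|t|\le K$, at which $F$ has grown by a factor of at least $e^{\lambda|t|}$. The new vector is admissible with index $j+1$ unless $\sum_{k\le j}|a_k|>K$, and that happens within $K/16+1$ steps. We reach $a\in[-K,K]^K$ with
$$F(a)\ge e^{\lambda K}F(a^0).$$

On the other hand, let $o$ be the centre of $[1,2]^K$, and consider the line $o+s(a-o)/(2K+3)$. It lies in $[1,2]^K$ for $|s|\le1$, and it reaches $a$ at $s=2K+3$. For each $(x_1,\dots,x_K)$, multiply $f$ along this line by its sign at $a$, and then take the expectation. The result is a polynomial in $s$ of degree at most $\nu$, bounded by $F(a^0)$ on $[-1,1]$. Chebyshev's bound gives
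$$F(a)\le(4K+6)^\nu F(a^0)\le K^{2\nu}F(a^0)<e^{\lambda K}F(a^0),$$
a contradiction.

Finally, associate with each labeled point its vector of monomials of degree less than $K\ell/(240\ln^2K)$, multiplied by the label. These vectors form a compact set, and no linear functional is positive on all of it. So the origin is a finite convex combination of them. The coefficients give a measure with property 3. □

To start the recursion we need a code. For all large $N$, the Gilbert–Varshamov argument, applied to a random linear code of rate about $1/2$, gives a linear code $\Gamma\subseteq\mathbb F_2^{\{0,1,\dots,N\}}$ such that
$$\text{every non-zero word of }\Gamma\text{ or }\Gamma^\perp\text{ has more than }N/10\text{ ones in positions }1,\dots,N.\tag{2}$$
In particular, $\Gamma$ and $\Gamma^\perp$ have at most $2^N$ words each.

Write the words of $\Gamma$ as sign vectors $(y,x)$. Let $\mu$ be uniform on them, and take the prototypes $\rho x$ with labels $y$. By (2), this is a $(1/(10K),2^N,\lceil N/10\rceil)$-configuration.

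Choose $K$ so that $K/(240\ln^2K)\ge(18K)^{1-\eta/2}$. Let $h$ be the largest integer for which $\beta=(10K)^{-1}(18K)^{-h}\ge8\theta$, and take $N=\lfloor\log_2B\rfloor-hK$. Applying Lemma 2.7 $h$ times gives a $(\beta,B,\ell)$-configuration with
$$\ell\ge\frac N{10}\,(1440K^2\theta)^{-(1-\eta/2)}.$$
For small $\theta$ and large $B$, we may therefore take $\ell=\lceil\theta^{\eta-1}\log_2B\rceil+2$. A prototype that carries both labels is never a maximizer, so we discard any such.

It remains to pass from polynomials to arbitrary $\Phi$. We use random signs, as in the pattern matrix method [25]. Repeat all coordinates equally often, until the dimension $n$ satisfies $2Be^{-n\beta^2/128}\le2^{-\ell}$. This needs only $n=O_\theta(\log B)$. Identify $[-1,1]^n$ affinely with $X$. Then $D(\xi,w)=(1-\xi\cdot w)/2$ for every vertex $\xi$.

For $s\in\{\pm1\}^n$, define $P_s$ as follows. Draw $(x,y)$ from $\mu$, and then draw a vertex $\xi$ with independent coordinates of means $s_ix_i/2$. Take as boxes the points $(s_iw_i)_i$. By Hoeffding's inequality, with probability at least $1-2^{-\ell}$ all their products with $\xi$ differ from the means $x\cdot w/2$ by less than $\beta/8$. In that case relative margin $\beta/8\ge\theta$ is achieved on $(\xi,y)$.

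Expanding $\Phi$ in characters on the vertices gives
$$\mathbb E_{P_s}[y\Phi(\xi)]=\sum_{J\subseteq[n]}\hat\Phi(J)\,2^{-|J|}\,\mathbb E_\mu\Big[y\prod_{i\in J}x_i\Big]\prod_{i\in J}s_i .$$
Only terms with $|J|\ge\ell$ survive. By Parseval's identity, the squared norm of this vector averages at most $4^{-\ell}$ over $s$. Fix an $s$ for which the norm is at most $2^{-\ell}$.

If the infimum in the theorem is $\alpha>0$, then $\alpha(1-2^{-\ell})-2^{-\ell}\le2^{-\ell}$. So $\alpha\le2^{2-\ell}$, as required. □

### 2.4. Proof of Theorem 2.4

Both of our SQ bounds use the following form of a standard argument [6, 20].

**Lemma 2.8.** *Let $U$ be a measure under which $y$ is uniform and independent of $x$. Let $P_s$ be a randomly chosen measure with $\mathbb E_s|P_s\phi-U\phi|\le\Delta$ for every query $\phi$. Then, for suitable valid answers, an SQ algorithm of cost $Q$ has expected error at least $1/2-(Q^2+1)\Delta$, on average over $s$.*

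**Proof:** Answer $U\phi$ whenever that is valid. Fix the algorithm's random choices, and consider the run in which every answer is $U\phi$. Its queries and its output $h$ do not depend on $s$. By Markov's inequality, the true run differs from it with probability at most $Q\cdot Q\Delta$. Finally, $\mathrm{er}_U(h)=1/2$, so $\mathbb E_s\,\mathrm{er}_{P_s}(h)\ge1/2-\Delta$. □

A parity of $T$ bits can be represented with $T+1$ prototypes [17]. We join many such parities by the code $\Gamma$ of (2). Its distance keeps the margin independent of their number, and its dual distance makes their difficulties multiply.

Let $T=\lfloor(80\theta)^{-1/2}\rfloor$ and $N=\lfloor\ln B/\ln(T+1)\rfloor$. By the choice of $\theta_0$ and $A$, we may assume that $T\ge42$ and that $N$ is large.

The secret $s$ consists of independent uniform non-zero vectors $s_1,\dots,s_N\in\{0,1\}^T$. For $\xi=(\xi_1,\dots,\xi_N)\in(\{0,1\}^T)^N$, let
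$$c_i(\xi)=\sum_js_{ij}\xi_{ij}\in\{0,\dots,T\}.$$
Let $U$ be uniform on the pairs $(\xi,y)$. Let $P_s$ be $U$ conditioned on $(y,c(\xi)\bmod2)\in\Gamma$. The learner sees the point $x=(\xi,0)\in[0,1]^{2NT}$.

*The measure $P_s$ is definitive.* For each $c\in\{0,\dots,T\}^N$ and $y$ with $(y,c\bmod2)\in\Gamma$, take a one-point box $w^c$ of category $y$. Its coordinates numbered $(i,j)$ in the first and second halves are, respectively,
$$\frac12+\frac{s_{ij}c_i}{2T}\qquad\text{and}\qquad\frac12+\frac{c_i(c_i-|s_i|)}{2T^2},$$
where $|s_i|$ counts the ones in $s_i$. By (2), $c$ determines $y$. These points lie in the cube, are distinct, and number at most $(T+1)^N\le B$.

Since $|b-w|=w+b(1-2w)$ for $b\in\{0,1\}$ and $w\in[0,1]$,
$$\|x-w^c\|_1=NT+\frac1{2T}\sum_{i=1}^N\big((c_i-c_i(\xi))^2-c_i(\xi)^2\big).$$
So $w^{c(\xi)}$ is nearest, and it has the right category. By (2), every $c$ of the other category satisfies
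$$\sum_i(c_i-c_i(\xi))^2>N/10.\tag{3}$$
The relative margin therefore exceeds $1/(40T^2)$.

We have $n\ge2NT$. Repeat each coordinate $\lfloor n/(2NT)\rfloor$ times, and pad points and boxes with zeros. The relative margin still exceeds $1/(80T^2)\ge\theta$.

*Queries reveal little.* Under $U$, the word $(y,c(\xi)\bmod2)$ is uniform. So the density of $P_s$ with respect to $U$ is $\sum_{u\in\Gamma^\perp}(-1)^{u_0y+\sum_iu_ic_i(\xi)}$, and
$$P_s\phi-U\phi=\sum_{0\ne u\in\Gamma^\perp}\hat\phi(u_0,u_1s_1,\dots,u_Ns_N).$$
For each such $u$, (2) shows that the frequency is uniform on a set of size at least $2^{(T-1)N/10}$. By Parseval's identity, the term has expected absolute value at most $2^{-(T-1)N/20}$. Hence we may take
$$\Delta=2^{N-(T-1)N/20}\le2^{-NT/40}.$$

Lemma 2.8 gives $Q^2+1\ge2^{NT/40}/4$. The theorem follows because $NT=\Omega\big(\ln B/(\sqrt\theta\ln(1/\theta))\big)$. □

### 2.5. Allowing margin error

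We now let $P$ be arbitrary, which is the setting of the second bound in [2]. Here we determine the exponent up to a constant factor, for every $d_p$ metric.

To speak of algorithms outside the SQ model we need a hypothesis. Let $z:[k]\times[M]\to\{\pm1\}$ be uniformly random. A *noisy equation* is a uniform $\mathbf i=(i_1,\dots,i_k)\in[M]^k$ together with a sign $y$. The sign equals $\prod_lz(l,i_l)$, but is flipped independently with probability $1/4$.

**Noisy XOR hypothesis.** *There is $c_0>0$ such that the following holds for each sufficiently large fixed $k$. No algorithm running in time polynomial in $M$ distinguishes $M^{c_0k}$ noisy equations from equations with independent uniform signs, with advantage bounded away from zero.*

This is a $k$-partite form of a widely used assumption; see [1, 10, 13]. We use it only in part (c) below and in the corresponding half of (d).

**Theorem 2.9.** *Let $1\le p<\infty$ and $q=\max\{2,p\}$.*

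*(a) Let $\theta,\epsilon\in(0,1)$ and $R=\lceil p(4/\theta)^q\ln(4B/\epsilon)\rceil$. For all $n$ and $C$, there is a $(B,\theta,\epsilon)$-learner using $m=\lceil2^{R+4}/\epsilon^2\rceil$ examples and $O(mR)$ operations. For two categories there is an SQ learner of cost $2^{R+1}/\epsilon$.*

*(b) For each $\theta\le1/50$ there is $\epsilon>0$ such that, for all large $B$ and some $n=O_{\theta,p}(\log B)$, every SQ $(B,\theta,\epsilon)$-learner has cost at least*
$$B^{(50\theta)^{-q}/15}.$$

*(c) Assume the noisy XOR hypothesis. For all sufficiently small $\theta$, with $\epsilon$ and $n$ as in (b), every $(B,\theta,\epsilon)$-learner running in time polynomial in $n$ and $B$ uses $B^{\Omega((50\theta)^{-q})}$ examples for infinitely many $B$.*

*(d) For $p=\infty$, any $\theta<1/2$ and any $\kappa$, there is $\epsilon>0$ for which (b) and (c) hold with the lower bound $B^\kappa$.*

In (c), the running time includes the evaluation of the hypothesis. Part (c) says that the nearly linear sample size of [2] cannot be attained efficiently, even in logarithmic dimension. Part (d) says that the supremum metric, suggested in [2] as an alternative, behaves quite differently from the Manhattan metric.

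**Corollary 2.10.** *Let $\gamma(n)\in(0,n)$. Classifiers with Manhattan margin $\gamma(n)$ have an SQ learner of cost polynomial in $n$, $B$ and $1/\epsilon$ if and only if $\inf_n\gamma(n)/n>0$. This remains true if only definitive measures must be learned.*

**Proof:** If the infimum is positive, use Theorem 2.9(a). Otherwise, for any fixed $\theta\le\theta_0$, infinitely many $n$ have $\gamma(n)\le\theta n$. Apply Theorem 2.4 to these $n$ with $B=n$. The exponent it gives is unbounded as $\theta\to0$. □

### 2.6. Proof of Theorem 2.9

**The algorithm.** Choose $R$ independent cuts $(i,t)$, now with $t$ uniform in $[0,1]$. They divide $X$ into at most $2^R$ rectangular cells. Give each cell the most frequent label among the examples in it.

For a box $I=\mathbf I(u,v)$ and one cut, put
$$Z=\begin{cases}p(t-v_i)^{p-1}&\text{if }v_i<t<x_i,\\ p(u_i-t)^{p-1}&\text{if }x_i\le t<u_i,\\0&\text{otherwise.}\end{cases}$$
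This depends on $x$ only through its side of the cut. Moreover, $0\le Z\le p$ and $\mathbb EZ=D(x,I)^p$.

Let $\bar Z$ be the average over the $R$ cuts. The binary relative entropy of $a$ from $b$ is at least $(\sqrt a-\sqrt b)^2$. So the Chernoff–Hoeffding bound gives
$$\mathbb P\Big(\big|\bar Z^{1/2}-D(x,I)^{p/2}\big|>\alpha\Big)\le2e^{-R\alpha^2/p}.$$
For $\alpha=(\theta/4)^{q/2}$ this is at most $\epsilon/(2B)$.

Outside this event, $\min\{1,\bar Z^{1/p}\}$ is within $\theta/2$ of $D(x,I)$. For $p\ge2$ this follows from $|a^{2/p}-b^{2/p}|\le|a-b|^{2/p}$. For $p\le2$ it follows because $a\mapsto a^{2/p}$ is $2$-Lipschitz on $[0,1]$.

Given $h_{\mathcal S}\in H_B$, classify by the box of least *estimated* distance. This rule is constant on cells. It is correct whenever $h_{\mathcal S}$ achieves the margin and all the estimates are accurate. So the best rule that is constant on cells has expected error at most $\mathrm{opt}_P(B,\theta)+\epsilon/2$.

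Let $\hat P$ be the empirical measure. The algorithm's error exceeds that of the best such rule by at most $2\sum_V\max_y|\hat P(V,y)-P(V,y)|$, where $V$ runs over the cells. Bound each maximum by the root of the sum of squares. The expected excess is then at most
$$2\sum_V\sqrt{P(V)/m}\le2\sqrt{2^R/m}\le\epsilon/2.$$
For the SQ version, query $y\mathbb I_V(x)$ for each cell to within $\epsilon2^{-R-1}$, and take the sign. This proves (a).

**The lower bounds.** We encode equations as examples, following [11], and use the small correlation between a conjunction and a parity (compare [22]). The task is to fit as many variables into one equation as the margin allows.

**Lemma 2.11.** *Let $k$ be odd, $M\ge2$ and $n=512k^2\lceil\ln M\rceil$. There is a map $\mathbf i\mapsto x(\mathbf i)$ from $[M]^k$ to $X$ with the following property. For every $z$, some member of $H_{kM+1}$ achieves relative margin $k^{-1/q}/50$ on every pair $(x(\mathbf i),h_z(\mathbf i))$, where*
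$$h_z(\mathbf i)=\begin{cases}1&\text{if }z(l,i_l)=1\text{ for all }l,\\-1&\text{otherwise.}\end{cases}$$
*For $p=\infty$, any relative margin below $1/2$ is achieved.*

**Proof:** Put $n_0=n/2$. We first find points $\xi(\mathbf i)\in\{0,1\}^{n_0}$, faces $J(l,i)$ of the cube, and numbers $a<b$. The Hamming distance from $\xi(\mathbf i)$ to $J(l,i)$ is to be at most $an_0$ if $i_l=i$, and at least $bn_0$ otherwise.

For $p\le2$, let the $J(l,i)$ be independent uniform vertices. Let $\xi(\mathbf i)$ be the coordinatewise majority of $J(1,i_1),\dots,J(k,i_k)$. In each coordinate, the majority disagrees with a given one of these $k$ vertices with probability $(1-\zeta)/2$, where
$$\zeta=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$
It disagrees with any other $J(l,i)$ with probability $1/2$.

Take $a=1/2-3\zeta/8$ and $b=1/2-\zeta/8$. There are $kM^{k+1}<M^{4k}$ requirements. By Hoeffding's inequality, each fails with probability at most $e^{-n_0\zeta^2/32}\le M^{-4k}$. So a suitable choice exists. Here $b^{1/p}-a^{1/p}\ge(b-a)/p\ge\zeta/8$.

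For $p>2$, divide the coordinates into $k$ equal blocks. Choose $M$ binary words of length $n_0/k$, any two of which differ in at least a quarter of their positions. Random words will do, again by Hoeffding's inequality. Let $\xi(\mathbf i)$ have word $i_l$ in block $l$. Let $J(l,i)$ fix block $l$ to word $i$ and leave the other coordinates free. Here $a=0$ and $b=1/(4k)$.

In both cases, append $n_0$ zero coordinates to the points and the faces. Give category $-1$ to the faces $J(l,i)$ with $z(l,i)=-1$, and discard the other faces. Category $1$ has the single box
$$[0,1]^{n_0}\times\{t\}^{n_0},\qquad t=\tfrac12(a^{1/p}+b^{1/p}).$$
This box is disjoint from the others, and it lies at relative distance $2^{-1/p}t$ from every $x(\mathbf i)$.

The distance to category $-1$ is at most $2^{-1/p}a^{1/p}$ if $h_z(\mathbf i)=-1$, and at least $2^{-1/p}b^{1/p}$ otherwise. So the correct category is nearer by at least $(b^{1/p}-a^{1/p})/4$. This is at least $\zeta/32$ in the first case and $k^{-1/p}/8$ in the second, and both exceed $k^{-1/q}/50$.

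For $p=\infty$, use the second construction with $t=1/2$. The distances are then $0$, $1/2$ and $1$. □

Let $k$ be the largest odd integer not exceeding $(50\theta)^{-q}$, so that $k\ge(50\theta)^{-q}/3$. Put $M=\lfloor(B-1)/k\rfloor$ and $\epsilon=2^{-k-2}$. Let $P_z$ be the law of $(x(\mathbf i),y)$ for a noisy equation. Let $U$ be its law when $y$ is an independent uniform sign.

For fixed $\mathbf i$, the signs $z(l,i_l)$ are independent and uniform, so $\mathbb E[y\,h_z(\mathbf i)]=\frac12\cdot2^{1-k}$. Lemma 2.11 therefore gives
$$\mathbb E_z\,\mathrm{opt}_{P_z}(B,\theta)\le\tfrac12-2^{-k-1}.$$
Thus every $(B,\theta,\epsilon)$-learner has average error at most $1/2-\epsilon$.

For any query $\phi$,
$$P_z\phi-U\phi=\frac1{4M^k}\sum_{\mathbf i}\big(\phi(x(\mathbf i),1)-\phi(x(\mathbf i),-1)\big)\prod_lz(l,i_l).$$
The products are orthonormal functions of $z$, so the second moment is at most $M^{-k}$. (This is the simplest case of the calculation in [13].) Lemma 2.8 with $\Delta=M^{-k/2}$ gives $Q^2+1\ge\epsilon M^{k/2}$. Hence $Q\ge B^{k/5}$ for large $B$, which proves (b).

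For (c), note that for fixed $k$ the map of Lemma 2.11 can be sampled and checked in time polynomial in $M$. Take $B=kM+1$, and suppose that a polynomial-time learner uses at most $M^{c_0k}-1$ examples for all large $M$. Train it on the given equations, and test it on one more. It passes with probability at least $1/2+\epsilon$ for noisy equations, and with probability exactly $1/2$ for random signs. This contradicts the hypothesis.

For (d), the same arguments apply with $k$ as large as we wish. □

### 2.7. Intersections of half-spaces

The proofs carry over to the problem studied in [3, 9, 16, 21]. For $x$ in the Euclidean unit ball, let
$$f(x)=\max_{j\le t}\big(\langle w_j,x\rangle+b_j\big),\qquad\|w_j\|\le1,\ |b_j|\le1.$$
Say that margin $\rho$ is achieved on $(x,y)$ if $yf(x)\ge\rho$, and define learners as before.

**Corollary 2.12.** *(a) For arbitrary $P$, these classifiers can be learned with $n(2t/\epsilon)^{O(1/\rho^2)}$ operations. For each small $\rho$ there is $\epsilon>0$ for which SQ learners need cost $t^{\Omega(1/\rho^2)}$ when $t$ is large.*

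*(b) For small $\rho$ and large $t$, SQ learners need cost $t^{\Omega(\rho^{-1/2}/\ln(1/\rho))}$ to attain error $1/4$, even when the margin is achieved with probability $1$.*

By (b), the exponent $\rho^{-1/2}\log t$ of Klivans and Servedio cannot be improved by SQ algorithms, except by factors logarithmic in $1/\rho$ and $\log t$.

**Proof:** (a) Extend $x$ to a unit vector $\tilde x$ by one more coordinate, and extend each $w_j$ by a zero. Replace the cuts by the signs of $\langle g,\tilde x\rangle$, for standard Gaussian vectors $g$. The variable $\sqrt{\pi/2}\,\langle g,w_j\rangle\,\mathrm{sgn}\langle g,\tilde x\rangle$ is sub-Gaussian with mean $\langle w_j,x\rangle$. So $R=O(\rho^{-2}\ln(2t/\epsilon))$ signs determine all $t$ inner products to within $\rho/2$, with probability at least $1-\epsilon/2$. The rest of the proof of Theorem 2.9(a) is unchanged.

For the lower bound, take $k=\lfloor1/(4\rho^2)\rfloor$ and $x(\mathbf i)=k^{-1/2}\sum_le_{l,i_l}$, where the $e_{l,i}$ are orthonormal. Use the constant $-1/(2\sqrt k)$, together with the functions $\langle e_{l,i},x\rangle-1/(2\sqrt k)$ for which $z(l,i)=-1$. Their maximum represents $-h_z$ with margin $\rho$. Now argue as in Theorem 2.9(b).

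(b) In the notation of Section 2.4, with $\rho$ in place of $\theta$, define vectors in $\mathbb R^{2T}$ by
$$a_i=(\xi_i,1,\dots,1),\qquad v_i=(s_i,-c_i/T,\dots,-c_i/T).$$
The vectors $x=(a_i\otimes a_i)_i/(2T\sqrt N)$ and $w^c=-(v_i\otimes v_i)_i/(2T\sqrt N)$ lie in the unit ball, and
$$\langle w^c,x\rangle=-\frac1{4NT^2}\sum_i(c_i(\xi)-c_i)^2.$$
Use the $w^c$ of category $1$, each with offset $1/(80T^2)$. By (3), they achieve margin $\rho$ on the support of $P_s$. The bound on queries is unchanged. □

## 3. Conclusions

We have shown how the margin of a nearest-box classifier determines the cost of learning it. When margin error is allowed, the exponent of $B$ has order $(n/\gamma)^2$ for the Manhattan metric, and a vote within the cells of a random grid attains it. The Euclidean metric has an exponent of the same order, the metrics with $p>2$ are strictly harder, and the supremum metric admits no polynomial bound. When every point is classified definitively, the exponent for kernel methods is $(n/\gamma)^{1-o(1)}$.

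Three questions remain open. For definitive measures and general SQ algorithms, the exponent is only placed between about $(n/\gamma)^{1/2}$ and $n/\gamma$. The instances behind Theorem 2.4 are built from linear equations, so they give no evidence against algorithms outside the SQ model. Finally, Theorem 2.9(b) uses an accuracy $\epsilon$ that is independent of $B$ but exponentially small in $\theta^{-q}$. We do not know the exponent when $\epsilon$ is an absolute constant.
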